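# Examples of Non-convergence of the Online Gradient Method with Smoothing $L_{1/2}$ Regularization and Momentum for Two-Input Pi-Sigma Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convergence theorems for Pi-Sigma networks commonly assume that the error function has finitely many stationary points. We study whether this assumption can be dropped for the online gradient method with a smoothing $L_{1/2}$ penalty and adaptive momentum. For every network with at least two inputs and three summation units, we construct a $C^\infty$ sigmoid with positive derivative and six training samples for which the weights stay bounded and the gradient tends to zero, but the weights cross a prescribed interval infinitely often. This happens for an open set of initial weights and all sufficiently small learning rates of order $m^{-\gamma}$, $1/2<\gamma\le1$. For small rates of order $1/m$ and each finite $r\ge2$, we also construct non-convergent examples with a $C^r$ sigmoid, two inputs and any number of summation units. The activations and samples depend on the penalty, and no constant threshold input is imposed. With one input, a $C^2$ activation and square-summable, non-summable rates, bounded weights always converge.

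**Keywords:** Pi-Sigma neural network, online gradient method, smoothing $L_{1/2}$ regularization, momentum, strong convergence, counterexample.

## 1. Introduction

The Pi-Sigma neural network (PSNN) of Shin and Ghosh [1] multiplies the outputs of several summation units and applies an activation function to the product. It is often trained by an online gradient method with a penalty term [2, 3]. One such penalty is the smoothing $L_{1/2}$ regularizer [4], which favours sparse weights while keeping the error differentiable.

Mohamed, Mohammed, Elzain, Makin and Noh [5] combine this penalty with momentum. They give theorems on monotonicity of the error, boundedness of the weights, weak convergence (the gradient tends to zero) and strong convergence (the weights tend to a limit). The last conclusion needs an extra assumption (A4) on the stationary set. In its usual form, that assumption says that the set is finite.

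Such an assumption is unnecessary for sufficiently regular error functions. Absil, Mahony and Andrews [6] proved convergence of descent methods for analytic functions. Li, Milzarek and Qiu [7] treated bounded runs of shuffled online methods under the Kurdyka–Łojasiewicz inequality, including rates of order $m^{-\gamma}$ with $1/2<\gamma\le1$. Qiu, Ma and Milzarek [8] proved convergence with momentum for definable objectives.

For general smooth functions, bounded gradient trajectories need not converge. Examples appear in Palis and de Melo [9], in [6], and with Gevrey regularity in Haraux and Jendoubi [10]. These examples do not decide the question for PSNN, because their potentials are freely chosen functions of several variables. A network error is assembled from one function of one variable, finitely many samples and a fixed penalty.

This paper shows that two inputs already allow non-convergence, and that one input does not. From [9] we take the general idea of very slow motion beside a continuum of stationary points. The main construction then uses two features of the model in [5].

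- Two samples cancel the $L_{1/2}$ penalty on a plane in weight space. The inequality of arithmetic and geometric means makes this plane attracting.
- With $K$ summation units, two further inputs give the products $x^{K-1}z$ and $xz^{K-1}$ on that plane. For $K\ge3$ they are functionally independent, yet both vanish on the line $z=0$. They can therefore steer $x$ back and forth while tending to zero.

A second construction covers every $K$, at the cost of finite smoothness.

Section 2 describes the algorithm. Section 3 states the main results, Section 4 proves them, and Section 5 concludes.

## 2. Online Gradient Method with Smoothing $L_{1/2}$ Regularization and Momentum

Consider a PSNN with $n$ inputs, $K$ summation units, activation $g$ and weights $w=(w_1,\dots,w_K)$, where $w_k=(w_{k1},\dots,w_{kn})$. For samples $(\xi^j,O^j)\in\mathbb R^n\times\mathbb R$, $1\le j\le J$, and $\lambda>0$, the error is

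$$E=\sum_{j=1}^JE_j,\qquad E_j(w)=\frac12\Big(O^j-g\Big(\prod_{k=1}^Kw_k\cdot\xi^j\Big)\Big)^2+\frac\lambda J\sum_{k,i}\phi(w_{ki}).\tag{1}$$

Here $\phi=\sqrt f$, and $f$ is the $C^2$ smoothing of [4] with parameter $a>0$:

$$f(t)=|t|\quad(|t|\ge a),\qquad f(t)=-\frac{t^4}{8a^3}+\frac{3t^2}{4a}+\frac{3a}8\quad(|t|<a).\tag{2}$$

In epoch $m=0,1,\dots$ each sample is used once, in any order. Let $G^{m,j}$ be the gradient at $w^{mJ+j-1}$ of the term of (1) used in the $j$-th step. The update is

$$w^{mJ+j}=w^{mJ+j-1}-\eta_mG^{m,j}+\mu^{m,j},\qquad j=1,\dots,J,\tag{3}$$

where $\eta_m$ is the learning rate and $\mu^{m,j}$ is the momentum term.

Only the part of [5] from its equation (74) onward was available to us. We therefore take (1), (2) and (A4) in their standard forms. The momentum bound below is the one used in equation (79) of [5], and equations (86) and (88) there use rates of order $1/m$. Our proofs use no result of [5].

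## 3. Main Results

The following assumptions are in force throughout.

**(H1)** $g\in C^2(\mathbb R)$.

**(H2)** $0<\eta_m\le1$, $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$.

**(H3)** $\|\mu^{m,j}\|\le\eta_m^2\|G^{m,j}\|$. In particular, zero momentum is allowed.

A *$C^r$ sigmoid* is a $C^r$ function $g:\mathbb R\to(0,1)$ with $g'>0$ that equals $1/(1+e^{-u})$ outside a compact interval. Each of its derivatives up to order $r$ is bounded. We call a run of (3) *weakly convergent* if $\{w^l\}$ is bounded, $E(w^l)$ converges and $\nabla E(w^l)\to0$.

**Theorem 1.** Let $K\ge3$, $n\ge2$, $\lambda>0$ and $0<a<b_1<b_2$. There are a $C^\infty$ sigmoid, six samples and a nonempty open set $U\subset\mathbb R^{Kn}$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that every run with $w^0\in U$ and

$$\sum_{m\ge0}(m+1)^\varepsilon\eta_m^2\le\delta\tag{4}$$

is weakly convergent and satisfies

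$$\liminf_{l\to\infty}|w^l_{ki}|<b_1<b_2<\limsup_{l\to\infty}|w^l_{ki}|,\qquad 1\le k\le K,\quad i=1,2.\tag{5}$$

The network output on the input $(1,0,\dots,0)$ also fails to converge. If $\lambda K\sqrt{3b_2}<1/32$, all targets can be taken in $\{0,1\}$.

For each $\gamma\in(1/2,1]$, the theorem covers $\eta_m=c(m+m_0)^{-\gamma}$ when $c$ is small enough or $m_0$ is large enough. One activation, training set and open set serve for all these exponents.

**Theorem 2.** Let $K\ge1$, $n\ge2$, $\lambda,a>0$, and let $r\ge2$ be an integer. There are a $C^r$ sigmoid, a finite training set with targets in $\{0,1\}$ and a nonempty open set $U$ with the following property. For each $\rho>0$ there is $\bar\eta>0$ such that every run with $w^0\in U$, $\sup_m\eta_m\le\bar\eta$ and $\eta_m\le\rho/m$ for $m\ge1$ is weakly convergent, but its weights do not converge.

**Theorem 3.** Let $n=1$. For every $K$, every $\lambda,a>0$ and every finite training set, each bounded run converges to a stationary point.

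Thus, for each $K$ and each finite $r\ge2$, assumption (A4) can be dropped for all $C^r$ sigmoids and all training sets **if and only if $n=1$**. For $K\ge3$ the same is true with $r=\infty$.

## 4. Proofs

The letters $c,C$ denote positive constants that may change from line to line. Put $t_m=\sum_{l<m}\eta_l$, and let $w(t)$ be the piecewise linear path with $w(t_m)=w^{mJ}$. The first lemma is the standard comparison with the gradient flow.

**Lemma 1.** Every bounded run is weakly convergent and satisfies

$$\dot w=-\nabla E(w)+\mathbf e(t),\qquad\|\mathbf e(t)\|\le C\eta_m\quad(t_m<t<t_{m+1}).\tag{6}$$

Its limit set equals that of $w(t)$ and is connected. If $w^0$ lies in a fixed bounded set and $\sum\eta_m^2$ is sufficiently small, the run is bounded, and $C$ is independent of the run.

*Proof.* The gradients $\nabla E_j$ are locally Lipschitz. If $w^{mJ}$ lies in a fixed compact set and $\eta_m$ is small, induction on $j$ gives $\|w^{mJ+j}-w^{mJ}\|\le C\eta_m$. Summing (3) gives

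$$w^{(m+1)J}-w^{mJ}=-\eta_m\nabla E(w^{mJ})+O(\eta_m^2).$$

This proves (6). For a bounded run, finitely many larger steps are absorbed into $C$. It follows that

$$\tfrac d{dt}E(w(t))\le-\tfrac12\|\nabla E\|^2+\tfrac12\|\mathbf e\|^2.\tag{7}$$

Hence $E(w(t))$ converges and $\int\|\nabla E\|^2dt<\infty$. Since $\nabla E(w(t))$ is Lipschitz in $t$, it tends to zero. The limit set of a bounded continuous path is connected, and the iterates lie within $O(\eta_m)$ of the path.

Finally, the penalty makes $E$ coercive. Let $E_0$ bound $E$ on the initial set. If $\sum\eta_m^2$ is small, (7) and induction on $m$ keep the path in the compact set $\{E\le E_0+1\}$. ∎

For $n\ge2$, let $\Pi_\pm$ be the plane of weights

$$w_1=\dots=w_{K-1}=(\alpha,\beta,0,\dots,0),\qquad w_K=(\alpha,\pm\beta,0,\dots,0),$$

and define

$$Q(w)=\lambda\sum_{i=1}^2\Big(\sum_k|w_{ki}|^{1/2}-K\Big|\prod_kw_{ki}\Big|^{1/(2K)}\Big)+\lambda\sum_k\sum_{i>2}\big(\phi(w_{ki})-\phi(0)\big).\tag{8}$$

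**Lemma 2.** Let $\pi$ range over a compact subset of $\Pi_\pm$ on which $\alpha,\beta>a$. For small $\nu\perp\Pi_\pm$ we have $\nu\cdot\nabla Q(\pi+\nu)\ge c\|\nu\|^2$, and the component of $\nabla Q(\pi+\nu)$ along the plane is $O(\|\nu\|^2)$.

*Proof.* The function $Q$ is smooth near these points, is nonnegative, and vanishes on the plane. Thus $\nabla Q$ vanishes on the plane, and the Hessian annihilates its tangent vectors.

A normal displacement changes $|w_{k1}|$ to $\alpha+d_k$ with $\sum d_k=0$. The first bracket in (8) then equals $\frac18\alpha^{-3/2}\sum d_k^2+O(\|d\|^3)$. The second bracket behaves in the same way, and $\phi''(0)>0$. So the Hessian is positive definite on the normal space. Both claims follow from Taylor's formula and the symmetry of the Hessian. ∎

The next lemma produces the oscillation. Let $K\ge3$ and $p=K-1$. Fix a compact interval $I\subset(0,\infty)$ and numbers $Y_-<Y_+$. For $i\ge1$ put

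$$L_i=p^{4i},\qquad A_i=[L_i,\tfrac54L_i].$$

Let $\psi=(-1)^{i+1}4(Y_+-Y_-)/L_i$ on $A_i$, and $\psi=0$ elsewhere. For $s\ge1$, let $\chi(s)=1/s$ if $0<\operatorname{dist}(s,\bigcup A_i)\le1$, and $\chi(s)=1/s^2$ otherwise. Then

$$\int_{A_i}\psi=(-1)^{i+1}(Y_+-Y_-),\qquad\int_{L_i/2}^\infty\chi\le C/L_i.\tag{9}$$

**Lemma 3.** There is $h\in C^\infty(\mathbb R)$, vanishing on $(-\infty,0]$, with the following property. For $x\in I$ and $z>0$ put

$$F(x,z)=h(x^pz)+h(xz^p),\qquad\ell=-\ln(x^pz).$$

Let $V$ and $W$ be the derivatives of $\ell$ and $x^{2K}$ along the vector field $-\nabla F/(2K)$. For all sufficiently large $\ell$, uniformly in $x\in I$,

$$0<V\le e^{-\ell^2/2},\qquad W=V\big(\psi(\ell)+O(\chi(\ell))\big),\tag{10}$$

$$h'(u)^2+h''(u)^2\le e^{-2\ell}V\qquad\text{for }u=x^pz\text{ and }u=xz^p.\tag{11}$$

*Proof.* **Construction.** Put

$$b=p+(p^2-1)\max_I|\ln x|,\qquad B_i=[pL_i-b,\tfrac54pL_i+b],$$

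$$\sigma_i=e^{-p^6L_i^2},\qquad\kappa=\frac{K(p^2-1)}{2(Y_+-Y_-)}.$$

Discard finitely many indices so that the intervals $A_i,B_i$ are more than 4 apart. Call them windows.

Choose a smooth $\theta:\mathbb R\to[0,1]$ that vanishes on the windows and equals 1 at distance at least 1 from them. Choose smooth functions $k_i$, supported within distance 2 of $A_i\cup B_i$, with

$$k_i(s)=(-1)^ip+\kappa L_ie^{-2s}\ \text{ if }\operatorname{dist}(s,A_i)\le1,\qquad k_i=-(-1)^i\ \text{ on }B_i.$$

Using translates of fixed cutoffs, we can bound each derivative of $\theta$ and $k_i$ uniformly in $i$. Define

$$H_0(s)=\theta(s)^2e^{-s^2},\qquad H_1=\sum_i\sigma_ik_i,\qquad H=H_0+H_1,$$

$$h(u)=\int_{-\ln u}^\infty H(s)\,ds\quad(u>0).$$

Every derivative of $H$ is $O(e^{-s^2/2})$ as $s\to\infty$. Hence $h$ extends smoothly by zero. For $s=-\ln u$,

$$h'(u)=H(s)/u,\qquad h''(u)=-(H(s)+H'(s))/u^2.\tag{12}$$

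**Two cases.** Put

$$\ell^*=-\ln(xz^p)=p\ell+(p^2-1)\ln x,$$

$$D=H(\ell)+pH(\ell^*),\qquad P=H_0(\ell)+H_0(\ell^*).$$

(a) Suppose $\operatorname{dist}(\ell,A_i)\le1$ for some $i$. Then $\ell^*\in B_i$, so

$$H(\ell^*)=-(-1)^i\sigma_i,\qquad D=P+\kappa\sigma_iL_ie^{-2\ell}.\tag{13}$$

If $\ell\in A_i$, then also $P=0$.

(b) Otherwise, we claim that $P>0$ and that $|H_1|+|H_1'|=o(P)$ at both $\ell$ and $\ell^*$. This is clear if neither point is within distance 2 of a window.

If one of them is within distance 2 of $A_i\cup B_i$, then both lie in $[L_i/p-C,\frac54p^2L_i+C]$. This interval meets no support with another index. At least one of the two points has $\theta=1$. Indeed, if $\theta(\ell)\ne1$, then $\ell$ is within distance 1 of $B_i$, and so $\ell^*\ge p^2L_i-C$ lies well beyond $B_i$. Since $p\ge2$,

$$P\ge\exp\big(-(\tfrac54p^2L_i+C)^2\big)\ge\sigma_i^{1/2}.$$

This proves the claim. In case (b) we therefore have $D\ge P/2$ and $|H(\ell^*)|\le CD$.

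**Proof of (10).** In both cases $0<D\le Ce^{-\ell^2}$. Set

$$\Gamma=pz^2-(p^2-1)z^2H(\ell^*)/D.$$

By (12), $F_z=D/z$ and $F_x=D\Gamma/(xz^2)$. Hence

$$V=\frac D{2Kz^2}\Big(1+\frac{p\Gamma}{x^2}\Big),\qquad W=-\frac{2Kx^{2p}\,\Gamma}{1+p\Gamma/x^2}\,V.\tag{14}$$

In case (b), $\Gamma=O(e^{-2\ell})$. In case (a), (13) and $e^{-2\ell}=x^{2p}z^2$ give $\Gamma=O(1/L_i)$. On $A_i$ itself they give

$$\Gamma=pz^2+\frac{(-1)^i(p^2-1)}{\kappa L_ix^{2p}}.$$

Substituting into (14) proves (10).

**Proof of (11).** At both $\ell$ and $\ell^*$, the form of $H_0$ gives

$$H_0^2+H_0'^2\le C\ell^2e^{-\ell^2}P\le C\ell^2e^{-\ell^2}D.$$

At the same points, $|H_1|+|H_1'|$ is at most $Ce^{-\ell^2}$. By (a) and (b) it is also at most $Ce^{2\ell}D$. Thus $H^2+H'^2\le Ce^{2\ell-\ell^2}D$ there. Now (11) follows from (12), because $1/u\le Ce^{p\ell}$ and $D\le CV$. ∎

The function $h$ is not monotone. It can nevertheless be obtained from an increasing activation by pairing two samples.

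**Lemma 4.** There is a $C^\infty$ function $g$ near 0 with $g(0)=1/3$, $g'(0)=1$ and

$$\tfrac12g(u)^2+\tfrac12\big(1-g(u/2)\big)^2=\tfrac5{18}+h(u).\tag{15}$$

*Proof.* We use the following case of Sternberg's linearization theorem [11]: a $C^\infty$ map of the plane with differential $2\,\mathrm{Id}$ at a fixed point is locally $C^\infty$ conjugate to $2\,\mathrm{Id}$. There are no resonances, since $2\ne2^k$ for $k\ge2$. After a linear change, the conjugacy has identity differential.

Apply this at $(0,1/3)$ to

$$(u,y)\mapsto\Big(2u,\sqrt{5/9+2h(2u)-(1-y)^2}\Big).$$

The line spanned by $(1,1)$ corresponds to a locally invariant smooth curve. This curve is a graph $y=g(u)$ with $g'(0)=1$, and its invariance is (15). ∎

The last lemma is needed only for Theorem 2, and its notation is independent of Lemma 3. A *$C^r$ ridge sum* is a finite sum $\sum F_j(v_j\cdot X)$ with $v_j\ne0$ and $F_j\in C^r(\mathbb R)$. As in averaging theory, we use the square of a fast oscillation to produce a slow force.

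**Lemma 5.** For each integer $r\ge2$ there are a $C^r$ ridge sum $F$ on $\mathbb R^2$, numbers $q,\epsilon_0>0$ and a nonempty open set $U_0$ with the following property. Every locally Lipschitz path on $[0,T)$ satisfying

$$X(0)\in U_0,\qquad\|\dot X+\nabla F(X)\|\le\epsilon_0(1+t)^{-2q}\quad\text{a.e.}\tag{16}$$

stays in $\{\|X\|<2\}$. If $T=\infty$, it does not converge.

*Proof.* Write $X=(x,y)$, and put $q=4r+2$ and $N=4q+1$.

**One wave.** For small $\delta>0$ let $\zeta=1+\sqrt{-1}/\delta$ and $\omega(x)=e^x\cos(x/\delta)$. By Hermite interpolation there are complex polynomials $P_1,P_2$ of degree less than $2N$ such that

$$P_k(e^{k\zeta\delta s})=O(s^N)\quad(s\to0,\ k=1,2),$$

$$P_1(e^{\zeta\delta s})=s-1+O((s-1)^N),\qquad P_2(e^{2\zeta\delta s})=1+O((s-1)^N)\quad(s\to1).$$

Since $\zeta\delta\to\sqrt{-1}$, the interpolation nodes stay separated and the coefficients stay bounded as $\delta\to0$. Define

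$$W_\delta=\operatorname{Re}\big[\delta^{q+1}e^{\zeta x}P_1(e^{\zeta y})+\tfrac14\delta^{q+3}e^{2\zeta x}P_2(e^{2\zeta y})\big].$$

This is a sum of functions of $x+ly$, $0\le l<2N$, whose $C^r$ norms on compact intervals are $O(\delta^{q+1-r})$. For $|x|\le2$ and $0\le y\le1$,

$$\|\nabla W_\delta\|\le C\delta^q\min(1,y/\delta)^{4q}.\tag{17}$$

Write $y=\delta+\delta^3Y$. For $|Y|\le6$, up to a term whose gradient in $(x,y)$ is $O(\delta^{2q})$,

$$W_\delta=\delta^{q+3}\big(\omega Y+\tfrac12\omega^2-\tfrac14e^{2x}\big).\tag{18}$$

Let $x_2\in[1,1+2\pi\delta]$ be a local maximum of $\omega$. Put $x_1=x_2-\pi\delta$ and $A=\omega(x_2)-2\delta$, so that $2<A<3$. Successive maxima of $\omega$ have ratio $e^{2\pi\delta}$. Therefore

$$\omega\le A-\delta\ \text{ on }(-\infty,x_1],\qquad\omega'\ge0\ \text{ on }[x_1,x_2].\tag{19}$$

Call $\{-A-\delta\le Y\le6\}$ the strip of $\delta$.

**The function $F$.** Take $\delta_1$ small and $\delta_{i+1}=\delta_i^2$. Let $k(y)=0$ for $y\le0$, and $k(y)=y^{q-1}$ for positive $y$ outside the strips of the $\delta_i$. In the strip of $\delta=\delta_i$ set

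$$k=(1-\theta(Y))\,y^{q-1}+\theta(Y)\,\delta^qY.$$

Here $\theta$ is a smooth cutoff with values in $[0,1]$, equal to 1 on $[-A,5]$, vanishing outside $(-A-\delta,6)$, and with $\theta^{(l)}=O(\delta^{-l})$. In the strip,

$$\delta^qY\le k\le y^{q-1},\qquad k^{(l)}=O(\delta^{q-1-4l}).$$

So $k\in C^r$, and

$$F(x,y)=\int_0^yk(s)\,ds+\sum_{i\ge1}W_{\delta_i}\big((-1)^{i+1}x,y\big)$$

is a $C^r$ ridge sum. By (17), the gradient of the series is $O(y^q)$. In the strip of $\delta=\delta_i$, the other waves have total gradient $O(\delta^{2q})$, since their scales are at least $\delta^{1/2}$ or at most $\delta^2$.

Take $U_0=\{|x+1|<1/8,\ 2\delta_1<y<3\delta_1\}$ and $\epsilon_0=\delta_1^{2q}$. We follow the path while $|x|<2$ and $y<3\delta_1$. The description below shows that these bounds are never reached.

As long as $y>\delta_1/(1+t)$, the perturbation in (16) is at most $y^{2q}$. Then $\dot y\ge-2y^{q-1}\ge-y^2$, so $1/y\le1/(2\delta_1)+t$. The lower bound on $y$ therefore persists.

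Outside the strips and on their edges,

$$\dot y=-y^{q-1}(1+O(y)),\qquad dx/dy=O(y).\tag{20}$$

**Crossing a strip.** Let $i$ be odd and $\delta=\delta_i$. Suppose the path enters at $Y=6$ with $|x+1|\le1/4$. Put $Z=Y+\omega(x)$ and $\tau=\delta^{q-3}t$. By (18),

$$\frac{dx}{d\tau}=\delta^6\big(\tfrac12e^{2x}-\omega'Z+O(\delta)\big),\qquad\frac{dZ}{d\tau}=-Z-(\delta^{-q}k-Y)+O(\delta^4).\tag{21}$$

The second equation uses $\omega'=O(1/\delta)$ and $dx/d\tau=O(\delta^5)$. The quantity $\delta^{-q}k-Y$ is nonnegative, and it vanishes for $-A\le Y\le5$.

While $Z\ge\delta^2$ we have $dZ/d\tau\le-Z/2$. So $Z$ falls to $\delta^2$ in $\tau$-time $O(\ln(1/\delta))$. Meanwhile $x$ changes by $O(\delta^4)$ and $Y>-1$. From then on, $Z\le\delta^2$ in the strip.

As long as $x\le x_1$, we also have $Z\ge-\delta^2$. Indeed, at $Z=-\delta^2$, (19) gives $Y\in[-A,5]$, and so $dZ/d\tau>0$. In particular, the path cannot leave the strip while $x\le x_1$.

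Thus $\omega'Z\le C\delta$ for $x\le x_1$. The same bound holds on $[x_1,x_2]$, where $\omega'\ge0$. Hence $dx/d\tau\ge c\delta^6$. At $x=x_2$ we would have $Y\le\delta^2-A-2\delta$, which is below the strip. The path therefore leaves through the lower edge in finite time, at a point with $x=1+O(\delta)$.

For even $i$ the same argument applies with $x$ reflected. By (20) and induction, the path crosses the strips in turn, and $x$ is alternately close to $1$ and $-1$. ∎

### Proof of Theorem 1

**Step 1: the network.** Choose $a<x_-<b_1$ and $b_2<x_+<2b_2$. Let $I\subset(a,3b_2)$ be a compact interval containing $x_\pm$ in its interior. Apply Lemma 3 with $Y_\pm=x_\pm^{2K}$.

Choose $O\ge1$ with $O/4-7/32>\lambda K\sqrt{3b_2}$. If $\lambda K\sqrt{3b_2}<1/32$, take $O=1$. Put $\xi^\pm=\frac12(1,\pm1)$. The six samples, padded with zeros when $n>2$, are

| Input | $\xi^+$ | $\xi^-$ | $2^{-1/K}\xi^+$ | $2^{-1/K}\xi^-$ | $(1,0)$ | $(0,1)$ |
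|---|---|---|---|---|---|---|
| Target | $0$ | $0$ | $1$ | $1$ | $O$ | $1-O$ |

On a small closed interval about 0, define $g$ by Lemma 4. For $a^K\le u\le(3b_2)^K$ put

$$g(u)=O-\sqrt{(O-3/4)^2-2\lambda Ku^{1/(2K)}},\qquad g(-u)=1-g(u).\tag{22}$$

The three pieces have positive derivative. From left to right, their values lie in $(0,\frac14)$, $(\frac14,\frac34)$ and $(\frac34,1)$. They extend to a $C^\infty$ sigmoid: attach logistic tails far out, and fill each gap in $g'$ with a positive smooth function having the required integral.

Write $w=\pi+\nu$ with $\pi\in\Pi_-$ and $\nu\perp\Pi_-$. Parametrize $\pi$ by $\alpha=x+z$ and $\beta=x-z$. For $x\in I$ and small $z,\nu$, equations (15) and (22) give the exact identity

$$E=\text{const}+Q+R,\qquad R(w)=h\Big(\prod_kw_k\cdot\xi^+\Big)+h\Big(\prod_kw_k\cdot\xi^-\Big).\tag{23}$$

On $\Pi_-$ the two products are $x^pz$ and $xz^p$, so $R(\pi)=F(x,z)$ with $F$ as in Lemma 3. The Euclidean metric on this plane is $2K(dx^2+dz^2)$.

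**Step 2: equations of motion.** Let $M=\|\nabla R(\pi)\|+\|\nabla^2R(\pi)\|$. By (11), $M^2\le Ce^{-2\ell}V$. Taylor's formula gives

$$\nabla R(w)=\nabla R(\pi)+O(M\|\nu\|+\|\nu\|^2).$$

Together with (6) and Lemma 2, this yields

$$(\dot x,\dot z)=-\frac{\nabla F}{2K}+O\big(\|\nu\|^2+M^2+\|\mathbf e\|\big),\qquad\frac d{dt}\|\nu\|^2\le-c\|\nu\|^2+C\big(M^2+\|\mathbf e\|\big).$$

Put

$$Y=x^{2K},\qquad N=e^\ell\|\nu\|^2,\qquad\Delta=N+e^{-\ell}V+e^\ell\|\mathbf e\|.$$

Since $\|\nabla\ell\|\le Ce^\ell$, (10) gives

$$\dot\ell=V+O(\Delta),\qquad\dot Y=V\big(\psi(\ell)+O(\chi(\ell))\big)+O(\Delta).\tag{24}$$

When $N$ is small and $\ell$ is large, the term $\dot\ell N$ in $\dot N$ can be absorbed, and

$$\dot N\le-cN+C\big(e^{-\ell}V+e^\ell\|\mathbf e\|\big).\tag{25}$$

**Step 3: the estimates hold for all time.** Let $L=L_i$ for a large odd $i$. Constants without subscripts are independent of $L$. Define the open set

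$$U=\{x>0,\ z>0,\ L-5<\ell<L-3,\ |Y-Y_-|<1/L,\ N<e^{-L}\}.$$

For small $\delta$ in (4), Lemma 1 applies to all runs from $U$ and shows that they are weakly convergent. Let $[0,T)$ be the maximal interval on which

$$x\in\operatorname{int}I,\qquad L/2<\ell<\infty,\qquad N<1/L,\qquad\int_0^t\Delta<1/L.\tag{26}$$

On this interval, (24) and $V>0$ give $\ell\ge L-6$.

For an upper bound put $\tilde\ell=\ell-C\int_0^t\Delta$, with $C$ from (24). By (10), $d\tilde\ell/dt\le V\le C_\varepsilon e^{-\tilde\ell/\varepsilon}$. Integration gives

$$e^{\ell(t)}\le C_{\varepsilon,L}(1+t)^\varepsilon.$$

Since $t_{m+1}\le m+1$, a sufficiently small $\delta$ in (4) ensures

$$\int_0^Te^\ell\|\mathbf e\|\,dt\le C_{\varepsilon,L}\sum_m(m+1)^\varepsilon\eta_m^2\le e^{-L}.$$

Next, (24) gives $e^{-\ell}V=-\frac d{dt}e^{-\ell}+O(e^{-\ell}\Delta)$, so $\int_0^Te^{-\ell}V\,dt\le Ce^{-L}$. Integrating (25), we obtain

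$$\sup_{t<T}N(t)+\int_0^T\Delta\,dt\le Ce^{-L}.\tag{27}$$

Let $\Psi(s)=Y_-+\int_{L-2}^s\psi$ for $s>L/2$. By (9), $\Psi$ takes values in $[Y_-,Y_+]$ and attains both endpoints at arbitrarily large $s$. By (24), almost everywhere,

$$\Big|\frac d{dt}\big(Y-\Psi(\ell)\big)\Big|\le C\chi(\ell)V+C\Delta\le C\chi(\ell)\dot\ell+C'\Delta.$$

The identity $\int_0^t\chi(\ell)\dot\ell\,dt=\int_{\ell(0)}^{\ell(t)}\chi$ holds whether or not $\ell$ is monotone. Thus (9) and (27) give

$$|Y(t)-\Psi(\ell(t))|\le C/L.\tag{28}$$

For large $L$, these estimates keep every quantity in (26) away from its bound at any finite time. Hence $T=\infty$. The choice of $L$, and so of $U$, does not depend on $\varepsilon$.

**Step 4: oscillation.** By (24) and (27), $\ell(t)-\int_0^tV$ converges. If $\int_0^\infty V$ were finite, $(x,\ell)$ would remain in a compact set on which $V$ has a positive minimum, a contradiction. So $\ell\to\infty$.

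Consequently $z\to0$ and $\nu\to0$, and $|w_{k1}|$ and $|w_{k2}|$ both equal $x+o(1)$ for every $k$. By (28),

$$\liminf x^{2K}\le x_-^{2K}+C/L,\qquad\limsup x^{2K}\ge x_+^{2K}-C/L.$$

This proves (5) for large $L$. The output on $(1,0,\dots,0)$ is $g(x^K)+o(1)$, which does not converge because $g$ is strictly increasing. ∎

### Proof of Theorem 2

Take $F(X)=\sum_{j=1}^{J_0}F_j(v_j\cdot X)$ from Lemma 5. By adding zero terms, arrange that $v_1,v_2$ are the two coordinate directions. Choose $\bar w\in(a,\infty)^2$ with all $v_j\cdot\bar w\ne0$. Rescale the $v_j$, adjusting the $F_j$, so that $v_j\cdot\bar w=1$. Pad the $v_j$ with zeros if $n>2$.

For parameters $d,\sigma>0$ put

$$T_j(s)=\sigma F_j\Big(\frac{s-1}d\Big)-\begin{cases}\lambda K(\bar w_js)^{1/2},&j=1,2,\\0,&j>2.\end{cases}$$

Let $\Lambda=1+\lambda K\max(\bar w_1,\bar w_2)^{1/2}$. For each $d$, all small $\sigma$ give $|T_j'|\le\Lambda$ on $[\frac12,\frac32]$.

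Use the inputs $(2j-1)v_j$ with target 0 and $2jv_j$ with target 1. With $c_l=l/(2J_0+1)$, define $g$ for $|s-1|\le s_0$ by

$$\begin{aligned}\tfrac12g((ls)^K)^2&=\tfrac12c_l^2+T_j(s)-T_j(1)+2\Lambda(s-1),&&l=2j-1,\\ \tfrac12\big(1-g((ls)^K)\big)^2&=\tfrac12(1-c_l)^2-2\Lambda(s-1),&&l=2j,\end{aligned}$$

taking the solution near $c_l$. For small $s_0$, depending only on $J_0$ and $\Lambda$, these pieces have positive derivative, disjoint domains and correctly ordered ranges in $(0,1)$. They extend to a $C^r$ sigmoid.

Write $w=\pi+\nu$ with $\pi\in\Pi_+$, $\nu\perp\Pi_+$ and $(\alpha,\beta)=\bar w+dX$. Put $S_j(w)=(\prod_kw_k\cdot v_j)^{1/K}$. Fix $d$ so small that, for $\|X\|\le3$ and small $\nu$, all $|S_j-1|<s_0$ and all $w_{k1},w_{k2}>a$. In this region

$$E=\text{const}+Q+R,\qquad R=\sigma\sum_jF_j\big((S_j-1)/d\big),\qquad R(\pi)=\sigma F(X).$$

The function $R$ is symmetric in $w_1,\dots,w_K$ and does not involve $w_{ki}$ for $i>2$. Hence $\nabla R(\pi)$ is tangent to $\Pi_+$. Also $\|\nabla^2R\|=O(\sigma)$ with $d$ fixed. Fix $\sigma$ small. Then Lemmas 1 and 2 give

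$$\frac d{dt}\|\nu\|\le-c\|\nu\|+\|\mathbf e\|,\qquad\dot X=-\frac\sigma{Kd^2}\nabla F(X)+O(\|\nu\|+\|\mathbf e\|).\tag{29}$$

Lemma 1 applies, and gives weak convergence, because $\sum\eta_m^2\le\bar\eta^2+\sum_{m\ge1}\min(\bar\eta,\rho/m)^2$, which tends to zero with $\bar\eta$.

For $m\ge1$ we have $t_{m+1}\le1+\rho(1+\ln m)$ and $\eta_m\le(\bar\eta\rho/m)^{1/2}$. Thus $\|\mathbf e(t)\|\le C_\rho\sqrt{\bar\eta}\,e^{-t/(2\rho)}$. By (29), while the path remains in the region,

$$\|\nu(t)\|+\|\mathbf e(t)\|\le\|\nu(0)\|e^{-ct}+C_\rho\sqrt{\bar\eta}\,e^{-c_\rho t}.$$

Let $U$ consist of the weights with $X\in U_0$ and $\|\nu\|$ sufficiently small, and then take $\bar\eta$ small. In the time variable $\sigma t/(Kd^2)$, the path $X$ satisfies (16). Lemma 5 and the bound on $\nu$ show that the path never leaves the region and that $X$ does not converge. ∎

### Proof of Theorem 3

We first check that $(t\phi'(t))'>0$ for $t>0$. For $t\ge a$ we have $t\phi'(t)=\sqrt t/2$. For $t<a$ put $v=t^2/a^2$. Then $t\phi'(t)$ is a positive multiple of $v(3-v)(3+6v-v^2)^{-1/2}$, whose logarithmic derivative in $v$ is

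$$\frac1v-\frac1{3-v}-\frac{3-v}{3+6v-v^2}>\frac1v-\frac1{2v}-\frac1{2v}=0.$$

Equivalently, $\Phi(s)=\phi(e^s)$ satisfies $\Phi''>0$.

For $n=1$ the error has the form $E=\mathcal L(u)+\lambda\sum_k\phi(w_k)$ with $u=\prod_kw_k$. At a stationary point, $\lambda w_k\phi'(w_k)=-u\mathcal L'(u)$ for all $k$. Hence $|w_1|=\dots=|w_K|$.

By Lemma 1, the limit set $\Omega$ of a bounded run is a connected subset of these finitely many lines, and $E$ has a constant value $E^*$ on it. Suppose $\Omega$ is not a point. Then it contains a segment that avoids the origin, and the identity $E=E^*$ on that segment determines $\mathcal L$ on an interval.

Put $s_k=\ln|w_k|$ and $\bar s=\frac1K\sum s_k$. In a neighbourhood of an interior point $w^*$ of the segment, we obtain

$$E-E^*=\lambda\Big(\sum_k\Phi(s_k)-K\Phi(\bar s)\Big),\qquad\frac{\partial E}{\partial s_k}=\lambda\big(\Phi'(s_k)-\Phi'(\bar s)\big).$$

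Since $\Phi''>0$, both $B=\sqrt{E-E^*}$ and $\|\nabla E\|$ are comparable to $(\sum_k(s_k-\bar s)^2)^{1/2}$ there.

We finish with the usual Łojasiewicz length argument (compare [6]). The function $B$ is Lipschitz, and (6) gives $\dot B\le-c\|\nabla E\|+C\|\mathbf e\|$ almost everywhere. This includes the times when $B=0$, since then $\nabla E=0$ and $\dot B=0$ almost everywhere.

Starting at a time $t_0$, the length of the path until it leaves the neighbourhood is therefore at most

$$C\Big(B(w(t_0))+\int_{t_0}^\infty\|\mathbf e\|\,dt\Big).$$

By (H2), this tends to zero along times $t_0\to\infty$ with $w(t_0)\to w^*$. So the path eventually remains in every neighbourhood of $w^*$, which contradicts the assumption on $\Omega$. ∎

## 5. Conclusions

For the online gradient method with smoothing $L_{1/2}$ regularization and momentum, weak convergence cannot in general be improved to strong convergence. For sigmoids of any fixed finite smoothness $r\ge2$, the assumption on the stationary set is redundant exactly when the network has one input. With at least three summation units, non-convergence occurs even with a $C^\infty$ sigmoid, two inputs and six samples, and it affects the network output as well as the weights.

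The examples persist under small changes of the initial weights, for every order of the samples and for every momentum satisfying (H3). Their activations and samples are tuned to the penalty, so they do not show failure for the logistic function or for generic data. The case of $C^\infty$ activations with $n\ge2$ and $K\le2$ is not decided here.
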